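\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the failure of strong convergence of the projected gradient method from every starting point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether a good starting point, together with good stepsizes, can always make the projected gradient method converge strongly in a Hilbert space. The answer is negative. For every $\eps\in(0,1)$ we construct a convex problem with a bounded feasible set, a Lipschitz gradient and a unique solution on which, from every starting point and with arbitrary stepsizes, the distance to the solution never falls below $1-\eps$ times its initial value. The same happens on the nonnegative orthant of $\ell^2$ with a $C^\infty$ objective. For the unconstrained problem we construct a convex function $f$, with Lipschitz gradient and unique minimizer $0$, such that $\la\nabla f(x),\nabla f(-x)\ra\ge0$ for all $x$. On this function no gradient method with nonnegative stepsizes and momentum converges strongly to the minimizer unless it starts there. We deduce versions of the counterexamples of Baillon and G\"uler that hold at all nonoptimal initial points at once, and the failure of mesh independence for every Galerkin discretization and every stepsize rule.
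\end{abstract}

{\small
\noindent{\bf Keywords:} Convex minimization; Gradient flow; Mesh independence; Projected gradient method; Strong and weak convergence.

\noindent{\bf Mathematics Subject Classification (2020):} 90C25, 65K05, 47H09, 47J26.
}

\section{Introduction}

We consider the problem
\begin{equation}\label{prob}
\min\, f(x)\;\mbox{ s.t. }\;x\in C\subset\HH,
\end{equation}
where $\HH$ is an infinite-dimensional real Hilbert space, $C$ is closed and convex, $f:\HH\to\RR$ is convex and differentiable, and the solution set $S_*$ is nonempty. Our subject is the following classical scheme.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\noindent{\bf Projected Gradient Method}

\medskip
\noindent{\bf Initialization Step:} Choose $x^0\in C$.

\noindent{\bf Iterative Step:} Choose $\alpha_k\in(0,1]$ and $\beta_k>0$, and put
\begin{equation}\label{PG}
z^k=x^k-\beta_k\nabla f(x^k),\qquad x^{k+1}=x^k+\alpha_k\big(P_C(z^k)-x^k\big).
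\end{equation}
\end{minipage}}\end{center}

Bello Cruz and de Oliveira \cite{BO} discuss four strategies for the stepsizes:
\begin{itemize}
\item[{\bf(a)}] $\alpha_k=1$ and a constant $\beta_k$;
\item[{\bf(b)}] $\alpha_k=1$ and an Armijo search for $\beta_k$;
\item[{\bf(c)}] $\beta_k$ in a compact subset of $(0,\infty)$ and an Armijo search for $\alpha_k$;
\item[{\bf(d)}] $\alpha_k=1$ and prescribed lengths $\beta_k\|\nabla f(x^k)\|$.
\end{itemize}
They prove that Strategy (c) converges weakly to a solution when $\nabla f$ is uniformly continuous on bounded sets. To obtain strong convergence, which they motivate by mesh independence, they abandon \eqref{PG} and project $x^0$ onto the intersection of $C$ with two halfspaces. We ask whether this is necessary, or whether the freedom already present in \eqref{PG} is enough. Accordingly, we call any sequence satisfying \eqref{PG} a \emph{projected gradient sequence}. Its starting point and stepsizes may be chosen with full knowledge of $f$, $C$ and $S_*$.

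It has long been known that weak convergence need not be strong. Genel and Lindenstrauss \cite{GL} showed this for a firmly nonexpansive mapping, Baillon \cite{Baillon} for the subgradient flow, G\"uler \cite{Guler} for the proximal point method, and Hundal \cite{Hundal} for alternating projections. Hundal's example also applies to Strategy (a); see \cite{BMR,Xu}. Recently Bauschke and Tung \cite{BT} gave a simpler family of such examples, in which the orbits starting on certain rays of a cone, and their Ces\`aro means, converge only weakly. The preprint \cite{FISTA} obtains the failure of strong convergence, from starting points of the same kind, for FISTA and Nesterov's method with arbitrary nonnegative momentum parameters.

These works follow selected orbits. They do not exclude that on each problem other starting points, or other stepsizes, lead to strong convergence. Stepsizes can indeed do so on some bounded sets; see Example~\ref{ball}. The closest statement about \emph{all} starting points that we know concerns a different iteration. Kopeck\'a and Paszkiewicz \cite{KP} found three subspaces such that every nonzero vector has a norm-divergent sequence of projections onto them, in an order that depends on the vector.

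We construct problems on which all projected gradient sequences with a nonoptimal starting point fail. In each of them $\nabla f$ is $1$-Lipschitz and $S_*=\{0\}$. Let $\eps\in(0,1)$.
\begin{itemize}
\item There is a problem with a \emph{bounded} feasible set on which every projected gradient sequence satisfies
\begin{equation}\label{stall}
\|x^k\|\ge(1-\eps)\|x^0\|\quad\mbox{for all }k
\end{equation}
(Theorem~\ref{thm:bounded}). The same holds for a $C^\infty$ objective on the nonnegative orthant of $\ell^2$ (Theorem~\ref{thm:orthant}).
\item There is a problem with $C=\HH$ whose objective satisfies
\begin{equation}\label{reflect}
\la\nabla f(x),\nabla f(-x)\ra\ge0\quad\mbox{for all }x\in\HH
\end{equation}
(Theorem~\ref{thm:reflect}). Then $f(-x^k)$ never decreases, so that $\|x^k\|^2\ge2f(-x^0)>0$ for every $x^0\neq0$, even if momentum is added (Theorem~\ref{thm:momentum}).
\end{itemize}
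Inequality \eqref{reflect} should be compared with the identity $\nabla f(-x)=-\nabla f(x)$ for even functions, whose gradient flows converge strongly \cite{Bruck}. Our constructions also give a subgradient flow that satisfies the analogue of \eqref{stall} from every point of the space, and a proximal mapping none of whose nonconstant orbits converges strongly. As far as we know, failure from every nonoptimal starting point is new even for a constant stepsize and for the flow.

Section 2 collects the tools. Section 3 treats the bounded feasible set. Section 4 treats the orthant and the whole space and draws the consequences, including the one for discretized problems. Section 5 discusses the limits of the results.

We write $P_K$ for the metric projection onto a closed convex set $K$, and $d_K$ for the distance to $K$. For $a\in\RR$ we put $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. For sequences, these operations and all inequalities are understood coordinatewise.

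\section{Preliminaries}

We use the following standard facts on projections onto cones; see \cite{BC}.

\begin{proposition}\label{cone}
Let $K$ be a nonempty closed convex cone in a Hilbert space. For every $x$:
\begin{itemize}
\item[{\bf(i)}] $\la P_K(x)-x,y\ra\ge0$ for all $y\in K$, and $\|P_K(x)\|^2=\la x,P_K(x)\ra$;
\item[{\bf(ii)}] $\|x\|^2=\|P_K(x)\|^2+d_K(x)^2$ and $\|P_K(x)\|=\max\{\la x,y\ra\mid y\in K,\ \|y\|\le1\}$.
\end{itemize}
Moreover, $\frac12d_K^2$ is convex and Fr\'echet differentiable, and its gradient $I-P_K$ is $1$-Lipschitz.
\end{proposition}

The next lemma smooths a supremum of distances by a Moreau envelope. What matters later is that only terms of at least half the size of the largest one enter the gradient.

\begin{lemma}\label{smoothmax}
Let $D$ be a nonempty closed convex cone in a Hilbert space $X$. Let $T_m:\HH\to X$ be countably many linear maps with $\sum_m\|T_mx\|^2\le L\|x\|^2$ for all $x$. Put $\rho_m=\rho_m(x):=d_D(T_mx)$ and
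\begin{equation}\label{G}
G(x):=\frac12\min_{t\ge0}\Big\{t^2+\sum_m(\rho_m-t)_+^2\Big\}.
\end{equation}
\begin{itemize}
\item[{\bf(i)}] The minimum is attained at the unique $t=t(x)\ge0$ satisfying $t=\sum_m(\rho_m-t)_+$. In particular $\rho_m\le2t(x)$ for all $m$, and $G(x)=0$ if and only if all $\rho_m$ vanish.
\item[{\bf(ii)}] $G$ is convex and positively homogeneous of degree two, and it has the $L$-Lipschitz gradient
\begin{equation}\label{gradG}
\nabla G(x)=\sum_{m:\ \rho_m>t(x)}\Big(1-\frac{t(x)}{\rho_m}\Big)\,T_m^*\big(T_mx-P_D(T_mx)\big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The family $(\rho_m)$ is square summable because $\rho_m\le\|T_mx\|$. If it vanishes, the claims hold with $t=0$. Otherwise, the expression in braces is convex and continuous on $[0,\infty)$. On $(0,\infty)$ the sum is locally finite, and the derivative is $2\big(t-\sum_m(\rho_m-t)_+\big)$. This is continuous, strictly increasing, negative for small $t$ and positive for large $t$. Its unique zero is the minimizer, and it satisfies $t\ge\rho_m-t$ for all $m$.

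(ii) Consider the closed convex cone
\[
E:=\big\{(t,(y_m))\in\RR\times\ell^2(X)\mid d_D(y_m)\le t\mbox{ for all }m\big\}.
\]
For fixed $t\ge0$, the condition $d_D(y_m)\le t$ forces $\|T_mx-y_m\|\ge(\rho_m-t)_+$. Equality is attained by $y_m=T_mx$ if $\rho_m\le t$, and otherwise by
\[
y_m=T_mx-(1-t/\rho_m)\big(T_mx-P_D(T_mx)\big).
\]
Hence $G(x)=\frac12d_E^2\big(0,(T_mx)\big)$, and the nearest point of $E$ is given by these formulas with $t=t(x)$. The map $x\mapsto(0,(T_mx))$ is linear with norm at most $\sqrt L$. Proposition~\ref{cone} and the chain rule complete the proof.
\end{proof}

The last item of this section shows that stepsizes alone can force strong convergence. In particular, a counterexample on a bounded set cannot be obtained by restricting an unconstrained one to a ball around its solution.

\begin{example}\label{ball}
Let $C$ be the closed unit ball and let $f$ be any differentiable convex function with $S_*=\{0\}$. As long as $x^k\ne0$, take $\beta_k=3/\|\nabla f(x^k)\|$ and, as in the conditional gradient method, $\alpha_k=2/(k+2)$. Then $\|z^k\|\ge2$ and $P_C(z^k)=z^k/\|z^k\|$. Thus $x^{k+1}=a_kx^k-b_k\nabla f(x^k)$, where
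\[
0<a_k\le\frac{k+1}{k+2},\qquad 0<b_k\|\nabla f(x^k)\|\le\frac3{k+2}.
\]
Since $\la\nabla f(x^k),x^k\ra\ge0$, we get $(k+2)^2\|x^{k+1}\|^2\le(k+1)^2\|x^k\|^2+9$. Therefore $\|x^k\|\le3/\sqrt{k+1}$.
\end{example}

\section{Failure of Strong Convergence on a Bounded Feasible Set}

In this section the feasible set is a truncated cone with a slowly shrinking sequence of faces. The gradient at any feasible point will be orthogonal to a face that passes very close to that point, and this makes long steps useless. The curve of quarter circles used below, and the idea that many small projections turn a vector with little loss of norm, are taken from Hundal \cite{Hundal}.

It suffices to work in $\HH=\ell^2\times\ell^2$. Indeed, this space embeds isometrically in every infinite-dimensional Hilbert space, and the objective can be extended by composing it with the orthogonal projection. Let $(e_n)_{n\ge1}$ be the standard basis of $\ell^2$, and fix $\eps\in(0,1)$.

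Divide the quarter circle from $e_n$ to $e_{n+1}$ into $N_n$ equal arcs, for each $n\ge1$, and list all division points in their natural order as $u_1=e_1,u_2,u_3,\dots$. These are nonnegative unit vectors. We take $N_n$ so large that
\[
\sum_j\|u_{j+1}-u_j\|^2\le\frac{\pi^2}4\sum_n\frac1{N_n}\le\frac\eps4.
\]
Choose recursively $\eta_j>0$ with $\eta_j\big(1+4\sum_{i<j}\eta_i^{-1}\big)\le2^{-j-2}\sqrt\eps$. By Minkowski's inequality,
\begin{equation}\label{delta}
\delta_j:=\|u_{j+1}-u_j\|+\eta_j+\eta_{j+1}+4\eta_j\sum_{i<j}\eta_i^{-1}
\quad\mbox{satisfies}\quad\sum_j\delta_j^2\le\eps.
\end{equation}
Put $v_j:=(u_j,\eta_je_j)$, so that $\|v_j\|\le2$. For $m\ge0$ let $K_m$ be the closed convex cone generated by $\{v_j\mid j>m\}$, and let $K:=K_0$. Writing $x=(p,q)$, we define
\begin{equation}\label{boundedprob}
C:=\{x\in K\mid\|x\|\le1\},\qquad
f(x):=\frac12\min_{t\ge0}\Big\{t^2+\sum_{j\ge1}(q_j-t)_+^2\Big\}.
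\end{equation}
This is the function \eqref{G} for $X=\RR$, $D=(-\infty,0]$ and $T_jx=q_j$. Hence $f$ is convex, with the $1$-Lipschitz gradient
\begin{equation}\label{gradbounded}
\nabla f(x)=\Big(0,\ \sum_j\big(q_j-t(x)\big)_+\,e_j\Big).
\end{equation}

\begin{lemma}\label{coords}
Let $x=(p,q)\in K$ and $\lambda_j:=q_j/\eta_j$. Then, for all $n\ge1$,
\begin{equation}\label{coordseq}
0\le\lambda_n\le\|x\|\qquad\mbox{and}\qquad x-\sum_{j\le n}\lambda_jv_j\in K_n.
\end{equation}
Moreover, $f(x)>0$ unless $x=0$.
\end{lemma}

\begin{proof}
If $x$ is a finite nonnegative combination of the $v_j$, then the $\lambda_j$ are its coefficients. Since $\la u_j,u_n\ra\ge0$, we have $\lambda_n\le\la p,u_n\ra\le\|x\|$. So \eqref{coordseq} holds for such $x$, and by continuity on all of $K$. If $f(x)=0$, then $q=0$ by Lemma~\ref{smoothmax}(i), and \eqref{coordseq} gives $x\in K_n$ for all $n$. Each coordinate of $\ell^2\times\ell^2$ vanishes on $K_n$ for large $n$, so $x=0$.
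\end{proof}

\begin{lemma}\label{face}
For every $x\in K\setminus\{0\}$ there is $n\ge1$ such that:
\begin{itemize}
\item[{\bf(i)}] $\la\nabla f(x),y\ra\ge0$ for all $y\in K$, with equality for all $y\in K_n$;
\item[{\bf(ii)}] $\|P_{K_n}(x)\|^2\ge(1-\delta_n^2)\|x\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemmas~\ref{coords} and \ref{smoothmax}(i), $t:=t(x)$ is positive and the set $\{j\mid q_j>t\}$ is nonempty and finite. Let $n$ be its largest element. Then (i) follows from \eqref{gradbounded}.

For $i<n$ we have $\eta_i\lambda_i=q_i\le2t<2q_n=2\eta_n\lambda_n$. By \eqref{coordseq}, the point $x-\sum_{j\le n}\lambda_jv_j+\lambda_nv_{n+1}$ lies in $K_n$. Therefore
\[
d_{K_n}(x)\le\lambda_n\|v_n-v_{n+1}\|+2\sum_{i<n}\lambda_i\le\delta_n\lambda_n\le\delta_n\|x\|,
\]
and Proposition~\ref{cone}(ii) gives (ii).
\end{proof}

\noindent These two properties lead to the main result of the section.

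\begin{theorem}\label{thm:bounded}
For the data \eqref{boundedprob}, the set $C$ is bounded, $\nabla f$ is $1$-Lipschitz and $S_*=\{0\}$. Every projected gradient sequence, whatever its starting point and stepsizes, satisfies
\[
(1-\eps)\|x^0\|\le\|x^k\|\le\|x^0\|\quad\mbox{for all }k.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{coords} shows that $S_*=\{0\}$. Define
\[
c_m:=\prod_{j>m}(1-\delta_j^2),\qquad V(x):=\sup_{m\ge0}\,c_m\|P_{K_m}(x)\|^2.
\]
The sequence $(c_m)$ is nondecreasing and, by \eqref{delta}, lies in $[1-\eps,1]$. Hence
\begin{equation}\label{Vequiv}
(1-\eps)\|x\|^2\le V(x)\le\|x\|^2\quad\mbox{for }x\in K.
\end{equation}
We claim that $\|x^{k+1}\|\le\|x^k\|$ and $V(x^{k+1})\ge V(x^k)$. If $x^k=0$, then $x^{k+1}=0$. Otherwise, let $n$ be given by Lemma~\ref{face} for $x^k$, and put $w:=P_K(z^k)$. By Proposition~\ref{cone}(i) and Lemma~\ref{face}(i),
\[
\|w\|^2=\la x^k,w\ra-\beta_k\la\nabla f(x^k),w\ra\le\|x^k\|\,\|w\|.
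\]
Thus $\|w\|\le\|x^k\|\le1$, however large $\beta_k$ is. It follows that $w=P_C(z^k)$ and $\|x^{k+1}\|\le\|x^k\|$.

The same two results give, for all $y\in K_n$,
\[
\la x^{k+1}-x^k,y\ra=\alpha_k\la w-z^k,y\ra-\alpha_k\beta_k\la\nabla f(x^k),y\ra\ge0.
\]
For $m\ge n$ we have $K_m\subset K_n$, so Proposition~\ref{cone}(ii) yields $\|P_{K_m}(x^{k+1})\|\ge\|P_{K_m}(x^k)\|$. The indices $m<n$ can be omitted from the supremum defining $V(x^k)$, because Lemma~\ref{face}(ii) gives for them
\[
c_m\|P_{K_m}(x^k)\|^2\le c_{n-1}\|x^k\|^2=c_n(1-\delta_n^2)\|x^k\|^2\le c_n\|P_{K_n}(x^k)\|^2.
\]
This proves the claim. By \eqref{Vequiv}, $\|x^k\|^2\ge V(x^k)\ge V(x^0)\ge(1-\eps)\|x^0\|^2$.
\end{proof}

\section{Failure of Strong Convergence on the Orthant and on the Whole Space}

The feasible set of Section 3 was built together with the objective. We now prescribe the feasible set, first the orthant and then the whole space, and use a different mechanism. If a convex function satisfies $f(x+Ax)\le f(x)$ for a positive definite operator $A$, then no gradient step from $x$ can decrease $\la Ax,x\ra$. The task is to reconcile this with $0$ being the only minimizer.

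\subsection{Objectives Invariant under a Convolution}

Let $\HH=\ell^2(\ZZ)$, let $\ell^2_+$ be its nonnegative orthant, and fix $\eps\in(0,1)$. Define
\[
(Bx)_j:=\frac{\sqrt\eps}2\,(x_j+x_{j+1}),\qquad A:=I+B^*B,\qquad M:=I+A.
\]
These operators have nonnegative entries, $A$ and $M$ are self-adjoint, and
\begin{equation}\label{bounds}
\|B\|^2\le\eps,\qquad\|x\|^2\le\la Ax,x\ra\le(1+\eps)\|x\|^2,\qquad\|M^{-1}\|\le\tfrac12.
\end{equation}
The next lemma is the place where infinite dimension is used. Its analogue on a finite cycle fails for the constant vector. The proof is in the spirit of Wiener's argument for functions with nonnegative Fourier coefficients.

\begin{lemma}\label{noorbit}
If $x\in\ell^2(\ZZ)$ and $M^{-m}x\ge0$ for all $m\ge0$, then $x=0$.
\end{lemma}

\begin{proof}
The Fourier transform turns $M$ into multiplication by $\mu(\xi)=2+\eps\cos^2(\xi/2)$ on $(-\pi,\pi)$. Fix $N\ge1$. The matrix of $M^{2N}$ is nonnegative, and all its diagonal entries equal $b_N:=\frac1{2\pi}\int_{-\pi}^\pi\mu^{2N}$. Dropping the off-diagonal terms, we get
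\[
\|M^Ny\|^2=\la M^{2N}y,y\ra\ge b_N\|y\|^2\quad\mbox{for all }y\ge0.
\]
Applied to $y=M^{-N}x,\,M^{-2N}x,\dots$, this gives $b_N^{\,i}\|M^{-iN}x\|^2\le\|x\|^2$, that is,
\[
\int_{-\pi}^\pi\big(b_N/\mu^{2N}\big)^i\,|\hat x|^2\le\int_{-\pi}^\pi|\hat x|^2\quad\mbox{for all }i\ge1.
\]
Hence $\hat x=0$ almost everywhere on $\{\mu<b_N^{1/(2N)}\}$. As $N\to\infty$, $b_N^{1/(2N)}$ tends to $\max\mu$, which is attained only at $\xi=0$. So $\hat x=0$ almost everywhere.
\end{proof}

\begin{theorem}\label{thm:orthant}
Let $C=\ell^2_+$. There is a convex $C^\infty$ function $f$ with $1$-Lipschitz gradient such that $S_*=\{0\}$ and every projected gradient sequence satisfies $\|x^k\|\ge(1-\eps)\|x^0\|$ for all $k$.
\end{theorem}

\begin{proof}
Let $\chi$ be the $C^\infty$ function on $\RR$ with $\chi=0$ on $[0,\infty)$ and $\chi''(s)=e^{1/s}$ for $s<0$. It is convex and positive on $(-\infty,0)$. Moreover $\chi''\le1$, and each of its higher derivatives is bounded. By Taylor's formula, $y\mapsto\sum_i\chi(y_i)$ is a convex $C^\infty$ function with $1$-Lipschitz gradient on any $\ell^2$ space. The linear map $x\mapsto(M^{-m}x)_{m\ge1}$ has norm less than one, so the same properties hold for
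\[
f(x):=\sum_{m\ge1}\ \sum_{j\in\ZZ}\chi\big((M^{-m}x)_j\big).
\]
By Lemma~\ref{noorbit}, $S_*=\{0\}$. For $x\ge0$, shifting the index $m$ gives $f(Mx)=f(x)+\sum_j\chi(x_j)=f(x)$. By convexity,
\[
\la\nabla f(x),Ax\ra\le f(x+Ax)-f(x)=0.
\]
Since $P_C(z^k)=z^k+(z^k)_-$ and $Ax^k\ge0$, we obtain
\[
\la Ax^k,x^{k+1}-x^k\ra=\alpha_k\big\la Ax^k,\,(z^k)_--\beta_k\nabla f(x^k)\big\ra\ge0.
\]
Thus $\la Ax^k,x^k\ra$ is nondecreasing, and \eqref{bounds} gives $(1+\eps)\|x^k\|^2\ge\|x^0\|^2$. Finally, $(1+\eps)^{-1/2}\ge1-\eps$.
\end{proof}

If extended values are allowed, the same idea works on the whole space. Recall that for a proper lower semicontinuous convex function $h$ with dense domain, and any $x^0\in\HH$, there is a unique continuous curve $x:[0,\infty)\to\HH$, locally Lipschitz on $(0,\infty)$, such that
\begin{equation}\label{flow}
x(0)=x^0,\qquad-\dot x(t)\in\partial h(x(t))\quad\mbox{for almost all }t>0;
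\end{equation}
see \cite[Thm.~3.2]{Brezis}. It converges weakly to a minimizer of $h$ whenever one exists \cite{Bruck}.

\begin{theorem}\label{thm:flow}
The function $h(x):=\sum_{m\in\ZZ}\|(M^mx)_-\|^2$ is convex and lower semicontinuous, has dense domain, and has $0$ as its only minimizer. For every $x^0\in\HH$, the solution of \eqref{flow} satisfies $\|x(t)\|\ge(1-\eps)\|x^0\|$ for all $t\ge0$.
\end{theorem}

\begin{proof}
The terms of the series are nonnegative, convex and continuous, and by Lemma~\ref{noorbit} their sum vanishes only at $0$. By \eqref{bounds}, $h$ is finite on the increasing union $\bigcup_{N\ge0}M^{-N}(\ell^2_+)$, which is a convex cone. If $\la y,\cdot\ra\ge0$ on this cone, then $M^{-N}y\ge0$ for all $N$, and so $y=0$. Hence the cone is dense.

Since $h\circ M=h$, every $s\in\partial h(x)$ satisfies $\la s,Ax\ra\le h(Mx)-h(x)=0$. Therefore $\la Ax(t),x(t)\ra$ is nondecreasing, and we conclude by \eqref{bounds}.
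\end{proof}

\subsection{The Unconstrained Smooth Problem}

To keep the gradient Lipschitz we retain only the nonpositive powers of $M$. This destroys the invariance outside the orthant, and we compensate by replacing the sum with a smoothed maximum. Let $G$ be the function \eqref{G} for
\[
X=\ell^2(\ZZ),\qquad D=\ell^2_+,\qquad T_m=(4M)^{-m}\quad(m\ge0).
\]
Here $\|T_m\|\le8^{-m}$, so we may take $L=64/63$. Also $\rho_m=4^{-m}r_m$, where $r_m:=\|(M^{-m}x)_-\|$. We define
\begin{equation}\label{mainf}
f(x):=\frac12\,G(x)+\frac18\,\|(Bx)_-\|^2,\qquad R(x):=x_++B^*(Bx)_+.
\end{equation}
The mapping $R$ will play the role that $A$ had on the orthant. From the definitions, \eqref{bounds} and the inequality $0\le(Bx)_-\le B(x_-)$, we have
\begin{equation}\label{R}
R(x)\ge0,\qquad R(x)=Ax+R(-x),\qquad\|R(-x)\|\le2\|x_-\|=2r_0.
\end{equation}

\begin{lemma}\label{key}
The function $f$ in \eqref{mainf} has the following properties:
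\begin{itemize}
\item[{\bf(i)}] $\la\nabla f(x),R(x)\ra\le0$ for all $x$;
\item[{\bf(ii)}] $\nabla f(x)=-\frac14R(-x)$ whenever $\|x_-\|\ge\|x_+\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{gradG}, $\nabla f(x)$ is a finite nonnegative combination of $-B^*(Bx)_-$ and of the vectors
\[
g_m:=-M^{-m}\big((M^{-m}x)_-\big)\quad\mbox{with }\rho_m>t(x).
\]
The vectors $-B^*(Bx)_-$ and $g_0=-x_-$ are nonpositive, so their inner products with $R(x)$ are nonpositive.

Now let $m\ge1$ and $\rho_m>t(x)$. Lemma~\ref{smoothmax}(i) gives $\rho_i\le2\rho_m$ for all $i$, hence $r_i\le2\cdot4^{i-m}r_m$. In particular,
\begin{equation}\label{active}
r_{m-1}\le r_m/2\qquad\mbox{and}\qquad r_0\le r_m/2.
\end{equation}
Put $y:=M^{-m}x$, so that $\|y_-\|=r_m$ and $\|(My)_-\|=r_{m-1}$. Since $M$ is self-adjoint and $A=M-I$,
\[
\la g_m,Ax\ra=-\la y_-,My\ra+\la y_-,y\ra\le\la y_-,(My)_-\ra-r_m^2\le r_m(r_{m-1}-r_m).
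\]
By \eqref{bounds}, $\|g_m\|\le r_m/2$. Thus \eqref{R} and \eqref{active} yield
\[
\la g_m,R(x)\ra=\la g_m,Ax\ra+\la g_m,R(-x)\ra\le r_m(r_{m-1}-r_m+r_0)\le0.
\]

(ii) We may assume $x\ne0$. Then $\rho_0=\|x_-\|\ge\|x\|/\sqrt2$, while $\rho_m\le\|x\|/8<\rho_0/2$ for $m\ge1$. So $t=\rho_0/2$ solves the equation in Lemma~\ref{smoothmax}(i), and \eqref{gradG} reduces to $\nabla G(x)=-\frac12x_-$. Hence $\nabla f(x)=-\frac14x_--\frac14B^*(Bx)_-=-\frac14R(-x)$.
\end{proof}

\noindent We can now prove the two main results of this section.

\begin{theorem}\label{thm:reflect}
On every infinite-dimensional real Hilbert space $\HH$ there is a convex function $f$, positively homogeneous of degree two and with $1$-Lipschitz gradient, such that $f(x)>0=f(0)$ for all $x\ne0$ and
\[
\la\nabla f(x),\nabla f(-x)\ra\ge0\quad\mbox{for all }x\in\HH.
\]
\end{theorem}

\begin{proof}
For $\HH=\ell^2(\ZZ)$ take $f$ from \eqref{mainf}. By Lemma~\ref{smoothmax} and Proposition~\ref{cone}, it is convex and positively homogeneous of degree two, and its gradient has Lipschitz constant at most $\frac{32}{63}+\frac\eps4<1$. If $f(x)=0$, then all $r_m$ vanish, and $x=0$ by Lemma~\ref{noorbit}.

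The asserted inequality is symmetric in $x$ and $-x$, so we may assume $\|x_+\|\ge\|x_-\|$. Lemma~\ref{key}(ii), applied at $-x$, gives $\nabla f(-x)=-\frac14R(x)$. The inequality is then Lemma~\ref{key}(i).

A general $\HH$ is an orthogonal sum of copies of $\ell^2(\ZZ)$, and we add the values of $f$ on the components. Summing the inequalities $0\le f(x+y)-f(x)-\la\nabla f(x),y\ra\le\frac12\|y\|^2$ shows that the sum is finite and that its gradient is computed componentwise. All the stated properties are inherited.
\end{proof}

\begin{theorem}\label{thm:momentum}
Let $f$ be as in Theorem~\ref{thm:reflect}, let $x^0\ne0$, and let
\begin{equation}\label{mom}
x^{k+1}=x^k-s_k\nabla f(x^k)+\sum_{j<k}\gamma_{kj}\,(x^k-x^j)
\end{equation}
with arbitrary $s_k\ge0$ and $\gamma_{kj}\ge0$. Then $f(-x^k)$ is nondecreasing, and
\[
\|x^k\|^2\ge2f(-x^0)>0\quad\mbox{for all }k.
\]
\end{theorem}

\begin{proof}
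The function $V(x):=f(-x)$ is convex, and \eqref{reflect} says that $\la\nabla V(x),\nabla f(x)\ra\le0$. Therefore
\[
V(x^{k+1})-V(x^k)\ge\la\nabla V(x^k),x^{k+1}-x^k\ra
\ge\sum_{j<k}\gamma_{kj}\la\nabla V(x^k),x^k-x^j\ra
\ge\sum_{j<k}\gamma_{kj}\big(V(x^k)-V(x^j)\big).
\]
By induction, $V(x^k)$ is nondecreasing. It remains to note that $V(x)\le\frac12\|x\|^2$.
\end{proof}

With $\gamma_{kj}=0$ and $s_k=\alpha_k\beta_k$, recursion \eqref{mom} is \eqref{PG} for $C=\HH$. This covers Strategies (a)--(d), exact line search, and the stepsizes of Polyak and of Barzilai and Borwein. The recursion also contains the heavy ball method and the Fletcher--Reeves conjugate gradient method. Nesterov's method is obtained by listing its iterates and its extrapolated points in a single sequence.

The lower bound in Theorem~\ref{thm:momentum} cannot be replaced by a fixed multiple of $\|x^0\|^2$, for any convex function with $1$-Lipschitz gradient and unique minimizer $0$. Indeed, $U:=I-\frac12\nabla f$ is firmly nonexpansive, and it is bijective by the contraction principle. For $y\ne0$, the points $y^j:=U^{-j}y$ satisfy
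\[
\|y^{j+1}\|^2-\|y^j\|^2\ge\|y^{j+1}-y^j\|^2\ge\|y-Uy\|^2>0.
\]
Thus $y$ is reached from starting points of arbitrarily large norm.

\subsection{Some Consequences}

From now on $f$ is the function of Theorem~\ref{thm:reflect} and $V(x):=f(-x)$. We begin with the gradient flow and the proximal point method.

\begin{corollary}
The mapping $T:=I-\nabla f$ is the proximal mapping of a proper lower semicontinuous convex function whose only minimizer is $0$. For every $x^0\ne0$, none of the following converges strongly:
\begin{itemize}
\item[{\bf(i)}] the solution of $\dot x=-\nabla f(x)$ with $x(0)=x^0$;
\item[{\bf(ii)}] the proximal point iterates $T^kx^0$;
\item[{\bf(iii)}] their means $\frac1k\sum_{j<k}T^jx^0$.
\end{itemize}
\end{corollary}

\begin{proof}
A convex function with $1$-Lipschitz gradient is the Moreau envelope of a proper lower semicontinuous convex function with the same minimizers, whose proximal mapping is $I-\nabla f$; see \cite[Chaps.~12 and 18]{BC}. The trajectories in (i) and (ii) converge weakly to $0$ \cite{Bruck,BC}, so $0$ is the only possible strong limit. In (i) we have $\frac{d}{dt}V(x(t))\ge0$ by \eqref{reflect}, and in (ii) Theorem~\ref{thm:momentum} applies. For a proximal mapping with a fixed point, the difference between $T^kx^0$ and the mean in (iii) tends strongly to zero \cite[Thm.~3.1]{BT}. Hence (iii) follows from (ii).
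\end{proof}

On the unit ball, stepsizes of the unusual kind used in Example~\ref{ball} are the only ones that can succeed.

\begin{corollary}
Let $C$ be the closed unit ball. If a projected gradient sequence for $f$ with $x^0\ne0$ converges strongly to $0$, then $\alpha_k\to0$ and $\beta_k\to\infty$ along a common subsequence. In particular, it is not generated by any of the Strategies {\rm(a)--(d)}.
\end{corollary}

\begin{proof}
We have $x^{k+1}=a_kx^k-b_k\nabla f(x^k)$ with $a_k,b_k>0$. Homogeneity and Theorem~\ref{thm:momentum} give $V(x^{k+1})\ge a_k^2V(x^k)$, so no iterate vanishes. If $z^k\in C$ for all large $k$, then a tail of the sequence satisfies \eqref{mom}, which contradicts Theorem~\ref{thm:momentum}. Thus $\|z^k\|>1$ for infinitely many $k$. For these indices,
\[
\beta_k\|\nabla f(x^k)\|\ge1-\|x^k\|\qquad\mbox{and}\qquad\alpha_k(1-\|x^k\|)\le\|x^{k+1}-x^k\|.
\]
Since $x^k\to0$ and $\nabla f(x^k)\to0$, the claim follows.
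\end{proof}

We finally turn to discretized problems. Mesh independence \cite{ABPR,KS} requires, at the least, that the number of iterations needed for a given accuracy stay bounded as the discretization is refined. Let $\HH$ be separable, and let $\HH_n$ be finite-dimensional subspaces whose orthogonal projections satisfy $P_nx\to x$ for all $x$. Problem \eqref{prob} with $C=\HH_n$ has the unique solution $0$, and Strategy (c) converges to it in norm. Nevertheless, no choice of stepsizes is mesh independent.

\begin{theorem}\label{thm:mesh}
Let $x^0\ne0$ and $0<r<\sqrt{2f(-x^0)}$. For each $n$, let $(x_n^k)_{k\in\NN}$ be any projected gradient sequence for $f$ and $C=\HH_n$ that starts at $P_nx^0$. Then $k_n:=\inf\{k\mid\|x_n^k\|\le r\}$ tends to infinity as $n\to\infty$.
\end{theorem}

\begin{proof}
Suppose that $k_n$ equals a fixed integer $\bar k$ along a subsequence. We show by induction on $k$ that, along a further subsequence,
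\begin{equation}\label{induct}
x_n^k\ne0,\qquad x_n^k/\|x_n^k\|\mbox{ converges strongly},\qquad\liminf_{n}V(x_n^k)\ge V(x^0).
\end{equation}
For $k=\bar k$ this contradicts $V(x_n^{\bar k})\le r^2/2<V(x^0)$.

The case $k=0$ is clear. Assume \eqref{induct}, and let $u$ be the limit of $u_n:=x_n^k/\|x_n^k\|$. Then $g_n:=P_n\nabla f(u_n)\to g:=\nabla f(u)\ne0$. As $\nabla f$ is positively homogeneous of degree one, there are $\tau_n\in(0,1)$ such that
\[
x_n^{k+1}=\frac{\|x_n^k\|}{1-\tau_n}\,y_n,\qquad y_n:=(1-\tau_n)u_n-\tau_ng_n.
\]
Along a subsequence $\tau_n\to\tau\in[0,1]$, and $y_n\to y:=(1-\tau)u-\tau g$. If $\tau<1$, Theorem~\ref{thm:momentum} and homogeneity give $V(y)\ge(1-\tau)^2V(u)>0$. If $\tau=1$, then $V(y)=f(g)>0$. In both cases $y\ne0$, so $x_n^{k+1}\ne0$ for large $n$ and $x_n^{k+1}/\|x_n^{k+1}\|\to y/\|y\|$. Moreover,
\[
\frac{V(x_n^{k+1})}{V(x_n^k)}=\frac{V(y_n)}{(1-\tau_n)^2\,V(u_n)}
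\]
has a limit in $[1,\infty]$. This proves \eqref{induct} for $k+1$.
\end{proof}

The obstruction belongs to the method and not to the problem. The anchored iteration $x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}\big(x^k-\nabla f(x^k)\big)$ converges strongly to $0$ by \cite{Wittmann}. Each of its iterates is the limit of the corresponding discretized iterates, so its iteration counts stay bounded as $n\to\infty$.

\section{Final Remarks}

The weak convergence theorem of \cite{BO} cannot be upgraded by any choice of stepsizes or of a nonoptimal starting point, even when the gradient is Lipschitz, the solution is unique and the feasible set is bounded. A method that converges strongly on all problems \eqref{prob} must therefore leave the scheme \eqref{PG}, as the second algorithm of \cite{BO} does. Theorem~\ref{thm:momentum} shows that extrapolating away from earlier iterates does not help, whereas the anchored iteration succeeds by moving back toward one of them.

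Some questions remain. Example~\ref{ball} and Theorem~\ref{thm:bounded} show that the power of stepsizes depends on the geometry of $C$, and we do not have a description of the sets that admit a strongly convergent strategy for all objectives. Theorem~\ref{thm:bounded} covers every finite $\beta_k$ but not the conditional gradient method, since in that example $0$ is among the minimizers of each linearized objective. Finally, the function of Theorem~\ref{thm:reflect} is not twice differentiable at the origin. We do not know whether a $C^\infty$ function can make the unconstrained method fail from every nonoptimal starting point.

\end{document}
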